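# A SHORT PROOF OF PROPAGATION AND SPATIAL ADAPTIVITY FOR ADAPTIVE WEIGHTS SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polzehl and Spokoiny (2003) extended adaptive weights smoothing (AWS) to varying coefficient regression. Their main result is that the procedure satisfies a propagation condition and therefore estimates a smooth function at the optimal pointwise rate, up to a logarithmic factor. This note derives the result from one elementary bound for a single weighted least squares fit. The statistic which compares two local models is a minimum over a common parameter, so it can be bounded by inserting the target parameter. Neither the joint distribution of two fits nor the relative size of two local models is needed. The proof also accounts for the memory parameter and for rejections by the control step.

*Mathematics Subject Classification.* 62G05.

*Key words and phrases.* adaptive weights; propagation; local polynomial regression.

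## 1. Introduction

Polzehl and Spokoiny (2003), abbreviated below as PS2003, carried the AWS method of Polzehl and Spokoiny (2000) over from local constant to local linear models. The method fits a weighted regression at each design point and repeatedly enlarges the bandwidth. A neighbor loses weight when its fit disagrees with the fit at the center. The theory in PS2003 shows that little weight is lost where the model is nearly parametric (*propagation*, Theorems 6.1, 6.3 and 6.4). It concludes with a bound for the final estimate (Theorem 6.5) and the main theorem on the rate of estimation (Theorem 6.6).

The original proof rests on six auxiliary results, numbered 8.1–8.5 and 8.7. Much of the work concerns the statistic comparing two fits. It is expanded into a noise term, a bias term and a cross term, each of which is bounded separately for every pair of points.

Later work concerns modified procedures. Polzehl and Spokoiny (2004, 2006) developed the propagation-separation approach. From the 2006 paper I take the idea of comparing two estimates through the true parameter, on an event where all estimates are accurate. The penalty there is scaled by only one of the two local models. The comparison then requires models of similar size, so propagation at one step depends on propagation at the step before. Becker and Mathé (2013) avoid assuming that the weights are independent of the data, but they treat piecewise constant functions and impose a propagation condition on the tuning parameter as a hypothesis.

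The present proof uses that the statistic analyzed in PS2003 is a minimum over a common parameter. It is therefore at most the sum of the errors of the two fits, *each measured in its own weights*. Such an error is small for all weights supported where the model fits well, whatever the earlier iterations have done. Propagation follows in one line, with no expansion and no induction.

The ingredients are known. The minimum form of a two-sample likelihood ratio is classical; see formula (3.1) of Spokoiny (2009). The "small modeling bias" condition is used in that paper and, for regression, in Serdyukova (2012). The treatment of the control step is the argument of Lepski (1990), and Lemma 6.1 below is a standard projection bound. The contribution here is to show that these suffice for AWS.

Section 2 introduces local models and Section 3 recalls the procedure. Section 4 proves the results and compares them with the statements in PS2003. Section 5 summarizes. The Appendix contains the only probabilistic lemma and an example.

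## 2. Local models and their comparison

### 2.1. Weighted least squares

The observations are $Y_l=f(X_l)+\varepsilon_l$ at fixed points $X_1,\dots,X_n\in\mathbb R^d$, with $n\ge2$ and noise variance $\sigma^2$. Given basis functions $\psi_1,\dots,\psi_p$, let $\Psi$ be the $p\times n$ matrix with columns $\Psi_l=(\psi_1(X_l),\dots,\psi_p(X_l))^\top$. The closed ball of radius $h$ around $x$ is denoted by $U_h(x)$.

A *local model* is a matrix $W=\operatorname{diag}\{w_1,\dots,w_n\}$ with $0\le w_l\le1$. For $u,\theta\in\mathbb R^p$ put

$$
\|u\|_W^2=\sum_l w_l(\Psi_l^\top u)^2,\qquad 
\Delta(W,\theta)=\sum_l w_l\bigl(f(X_l)-\Psi_l^\top\theta\bigr)^2 .
$$

Both quantities increase with the weights. If $B=\Psi W\Psi^\top$ is invertible, the least squares estimate is $\widehat\theta=B^{-1}\Psi WY$. The pair $(W,\widehat\theta)$ will be called a *fit*.

### 2.2. The difference between two fits

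The local log-likelihood is $L(W,\theta)=-(2\sigma^2)^{-1}\sum_l w_l(Y_l-\Psi_l^\top\theta)^2$. The likelihood ratio statistic (3.2) of PS2003 is

$$
T_{ij}^\circ=\max_\theta L(W_i,\theta)+\max_\theta L(W_j,\theta)-\max_\theta\{L(W_i,\theta)+L(W_j,\theta)\}.
$$

By Pythagoras' theorem, $L(W,\widehat\theta)-L(W,\theta)=(2\sigma^2)^{-1}\|\widehat\theta-\theta\|_W^2$. Hence

$$
T_{ij}^\circ=\frac1{2\sigma^2}\min_\theta\Bigl\{\|\widehat\theta_i-\theta\|_{W_i}^2+\|\widehat\theta_j-\theta\|_{W_j}^2\Bigr\}. \tag{2.1}
$$

## 3. The AWS procedure

This section describes the version analyzed in Section 6 of PS2003. It incorporates their assumptions **(A2)**, that the statistical penalty is based on $T_{ij}^\circ$, and **(A3)**, that there is no extension penalty.

The kernels $K_l,K_s:[0,\infty)\to[0,1]$ are nonincreasing and equal to one at zero. The bandwidths are $h^{(k)}=a^kh^{(0)}$ with $a>1$, and $k^*$ is the last index with $h^{(k)}\le h_{\max}$. The other parameters are $\lambda>0$, the memory parameter $\eta\in(0,1)$ and the control threshold $\eta^*$. Let $\overline W_i^{(k)}$ be the nonadaptive model with weights

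$$
\overline w_{ij}^{(k)}=K_l\bigl(|X_i-X_j|^2/(h^{(k)})^2\bigr).
$$

**1. Initialization.** At every $X_i$, propose and accept the fit with weights $W_i^{(0)}=\overline W_i^{(0)}$. The bandwidth $h^{(0)}$ is such that these fits are defined.

**2. Iteration.** For $k=1,\dots,k^*$, compute $s_{ij}^{(k)}=T_{ij}^\circ/\lambda$ from the fits held after step $k-1$. Let $\widetilde W_i^{(k)}$ have the weights $\overline w_{ij}^{(k)}K_s(s_{ij}^{(k)})$. Propose at $X_i$ the fit $(W,\widehat\theta)$ with

$$
W=\eta W_i^{(k-1)}+(1-\eta)\widetilde W_i^{(k)}. \tag{3.1}
$$

**3. Control.** Accept the proposal as $(W_i^{(k)},\widehat\theta_i^{(k)})$ if

$$
\|\widehat\theta-\widehat\theta_i^{(m)}\|_{W_i^{(m)}}\le\sigma\sqrt{2\eta^*},\qquad 1\le m<k. \tag{3.2}
$$

Otherwise keep the fit of step $k-1$, that is, the estimate together with its weights. The choice $\eta^*=\infty$ switches the control off.

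The estimate of $f(X_i)$ after step $k$ is $\widehat f_i^{(k)}=\Psi_i^\top\widehat\theta_i^{(k)}$, and the final estimate is $\widehat f_i=\widehat f_i^{(k^*)}$.

Since $K_s\le1$, the matrices $\overline W_i^{(k)}$ increase with $k$, and (3.1) is a convex combination, we always have

$$
W\le\overline W_i^{(k)}\quad\text{for every model $W$ proposed at $X_i$ in steps }0,\dots,k. \tag{3.3}
$$

## 4. Properties of the procedure

The assumptions keep their labels from PS2003. The following hold throughout.

**(A0)** Each step computes its proposed estimates from its own independent sample. In particular, the weights (3.1) are independent of the sample to which they are applied.

**(A1)** The errors are i.i.d. $\mathcal N(0,\sigma^2)$.

**(A5)** $K_l$ vanishes outside $[0,1]$.

As in Section 8.2 of PS2003, fix $b\in(0,1]$ with $K_s(b)\ge1/2$. For the default kernel one can take $b=\log2$. Suppose that

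$$
b\lambda\ge48\log\bigl(2^{p/2}n^2(k^*+1)\bigr). \tag{4.1}
$$

The number of steps in PS2003 is $O(\log n)$, so (4.1) follows from their condition $\lambda\ge C\log n$ with $C$ large enough.

### 4.1. Propagation

Put $r=\sigma\sqrt{b\lambda/3}$. Let $\mathcal A$ be the event that each of the $n(k^*+1)$ proposed fits satisfies

$$
\|\widehat\theta-\theta\|_W\le\Delta(W,\theta)^{1/2}+r/2\qquad\text{for all }\theta .
$$

Lemma 6.1 with $t^2=b\lambda/12$, a union bound and (4.1) give

$$
\mathbf P(\mathcal A)\ge1-1/n .
$$

Everything that follows is deterministic.

Call $X_j$ *$(\theta,k)$-homogeneous* if

$$
\Delta(\overline W_j^{(k)},\theta)\le r^2/4=b\lambda\sigma^2/12 .
$$

By (3.3), on $\mathcal A$ every fit proposed at such a point in steps $0,\dots,k$ satisfies

$$
\|\widehat\theta-\theta\|_W\le r. \tag{4.2}
$$

This includes the fits held after these steps, since each of them was once a proposal.

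**Theorem 4.1.** *On $\mathcal A$, any two $(\theta,k)$-homogeneous points $X_i,X_j$ satisfy $s_{ij}^{(m)}\le b/3$, and hence $K_s(s_{ij}^{(m)})\ge1/2$, at every iteration $m\le k+1$.*

*Proof.* Insert $\theta$ in (2.1). By (4.2), $T_{ij}^\circ\le(r^2+r^2)/(2\sigma^2)=b\lambda/3$. □

### 4.2. Accuracy of the final estimate

Fix $x=X_i$. For a bandwidth $h$, let $W_h^*$ have the weights $K_l(|x-X_j|^2/h^2)$, and put $N_h^*=\operatorname{tr}W_h^*$. The design condition is

**(A6)** $N_h^*\,\Psi_i\Psi_i^\top\le C_B\,\Psi W_h^*\Psi^\top$.

**Theorem 4.2.** *Let $\eta^*\ge\lambda$, and let (A6) hold for $h=h^{(k)}$, where $1\le k\le k^*$. Suppose that $f(x)=\Psi_i^\top\theta$ and that every design point in $U_h(x)$ is $(\theta,k)$-homogeneous. Then, on $\mathcal A$,*

$$
|\widehat f_i^{(k)}-f(x)|\le\kappa r,\qquad 
|\widehat f_i-f(x)|\le\kappa\bigl(r+\sigma\sqrt{2\eta^*}\bigr),\qquad
\text{where }\ \kappa^2=\frac{2C_B}{(1-\eta)N_h^*}.
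$$

*Proof.* Theorem 4.1 and (A5) give $\widetilde W_i^{(l)}\ge\overline W_i^{(l)}/2$ for $1\le l\le k$. Let $(W,\widehat\theta)$ be the proposal at $X_i$ in step $k$.

We first check that it is accepted. Fix $m<k$. Whichever intermediate proposals were accepted, $W$ is a convex combination of $W_i^{(m)}$ and the matrices $\widetilde W_i^{(l)}$ with $m<l\le k$. By (3.3), each of these is at least $W_i^{(m)}/2$. Thus $W_i^{(m)}\le2W$, and (4.2) yields

$$
\|\widehat\theta-\widehat\theta_i^{(m)}\|_{W_i^{(m)}}
\le\sqrt2\,\|\widehat\theta-\theta\|_W+\|\widehat\theta_i^{(m)}-\theta\|_{W_i^{(m)}}
\le(\sqrt2+1)r\le\sqrt6\,r\le\sigma\sqrt{2\eta^*}.
$$

So $(W_i^{(k)},\widehat\theta_i^{(k)})=(W,\widehat\theta)$. The final estimate either equals $\widehat\theta$ or has passed the test (3.2) against it. Therefore

$$
\|\widehat\theta_i^{(k)}-\theta\|_W\le r,\qquad \|\widehat\theta_i^{(k^*)}-\theta\|_W\le r+\sigma\sqrt{2\eta^*}.
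$$

Finally, (3.1) gives $W\ge(1-\eta)W_h^*/2$. By (A6), $|\Psi_i^\top u|\le\kappa\|u\|_W$ for every $u$, and both assertions follow. □

### 4.3. The rate for a smooth function

Let the basis span the polynomials of degree less than $s$. Centering the basis at each design point is a reparametrization and changes neither the weights nor the estimates of $f$. The remaining assumptions are:

**(A4s)** On $U_H(x)$ the function $f$ is $s$ times continuously differentiable, and its derivatives of order $s$ along unit directions are bounded in absolute value by $L\,s!$.

**(A7)** $C_{X1}\le N_h^*/(nh^d)\le C_{X2}$ for all $h\in[h^{(0)},h_{\max}]$, with positive constants $C_{X1},C_{X2}$.

Here $H$ is the bandwidth balancing bias and noise. Fix $\nu\in(0,1]$ with $K_l(\nu^2)>0$, and set

$$
H=\Bigl(\frac{c\lambda\sigma^2}{nL^2}\Bigr)^{1/(d+2s)},\qquad c=\min\Bigl\{1,\frac{bK_l(\nu^2)}{12C_{X2}}\Bigr\}.
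$$

As in the original proof, this scale must lie in the range scanned by the procedure:

$$
2h^{(1)}/\nu\le H\le h_{\max}. \tag{4.3}
$$

For fixed $L,\sigma,h_{\max}$, with $h^{(0)}\asymp n^{-1/d}$ and $\lambda\asymp\log n$, this holds for all large $n$.

**Theorem 4.3** (Theorem 6.6 of PS2003). *Assume (A0)–(A3), (A4s), (A5), (A7) and (4.3), and let (A6) hold for all $h\in[h^{(0)},h_{\max}]$. Let $\eta^*=\lambda\ge C\log n$ with a sufficiently large constant $C$. Then*

$$
\mathbf P\Bigl(|\widehat f_i-f(x)|>C_1(\lambda\sigma^2/n)^{s/(d+2s)}L^{d/(d+2s)}\Bigr)\le\frac1n,
\qquad 
C_1=3\Bigl(\frac{C_B\,(2a/\nu)^d}{(1-\eta)\,c\,C_{X1}}\Bigr)^{1/2}.
$$

*Proof.* Since $1\le N_h^*\le n$, (A7) gives $a^{dk^*}\le nC_{X2}/C_{X1}$. Thus $k^*=O(\log n)$, and (4.1) holds for large $C$.

Let $\theta$ be the coefficient vector of the Taylor polynomial of $f$ at $x$ of degree $s-1$. Its error on $U_{\nu H}(x)$ is at most $LH^s$. This ball contains at most $N_H^*/K_l(\nu^2)$ design points.

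Let $h=h^{(k)}$ be the largest bandwidth not exceeding $\nu H/2$. By (4.3), $k\ge1$ and $h>\nu H/(2a)$. For $X_j\in U_h(x)$ the model $\overline W_j^{(k)}$ is supported in $U_{\nu H}(x)$, so

$$
\Delta(\overline W_j^{(k)},\theta)\le\frac{C_{X2}\,nH^d}{K_l(\nu^2)}\,L^2H^{2s}\le\frac{b\lambda\sigma^2}{12}.
$$

Theorem 4.2 therefore applies. Using $\sqrt{2/3}+2<3$ and (A7), we obtain on $\mathcal A$

$$
|\widehat f_i-f(x)|\le3\Bigl(\frac{C_B\lambda\sigma^2}{(1-\eta)C_{X1}nh^d}\Bigr)^{1/2}
\le C_1\Bigl(\frac{c\lambda\sigma^2}{nH^d}\Bigr)^{1/2}=C_1LH^s .
$$

Insert the value of $H$ and use $c\le1$. □

### 4.4. Comparison with the original statements

Nothing in this subsection is needed for the proofs above. Theorem numbers in the headings, and the formula numbers (6.1)–(6.3), refer to PS2003.

**Theorem 6.6.** Theorem 4.3 has the same dependence on $n,\lambda,\sigma$ and $L$, with exceptional probability $1/n$ in place of $2/n$. For a given dimension and procedure, $C_1$ depends only on $C_{X1},C_{X2},C_B$.

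A range condition like (4.3) is not printed in PS2003, but the proof there takes the balancing bandwidth to be one of the $h^{(k)}$. Some such condition is unavoidable, since the asserted bound tends to zero with $L$.

The constants produced by the original proof also depend on $b$ and $p$. That proof uses the upper bound in (A7) at the neighbors of $x$, and smoothness on the doubled ball. Under those hypotheses one may take $c=4^{-s}\min\{1,b/(12C_{X2})\}$ and the largest bandwidth $h\le H$ in the proof above. The factor $(2/\nu)^{d/2}$ is then replaced by $2^{sd/(d+2s)}\le2p$. So the dimension enters only through $p$ and the growth factor $a^d$.

**Theorems 6.1 and 6.3.** If $f$ is globally parametric, every point is homogeneous and Theorem 4.1 applies to all pairs. Suppose instead that $f$ is parametric on a region $G$, and that $X_i$ has distance at least $2h^{(k)}$ from the design points outside $G$. Then all design points in $U_{h^{(k)}}(X_i)$ are $(\theta,k-1)$-homogeneous, which gives propagation at step $k$. Both conclusions hold for all iterations simultaneously. For a strict inequality, choose $b$ with $K_s(b)>1/2$.

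**Theorem 6.4.** Its assumption (A4) is that $|f(X_l)-\Psi_l^\top\theta|\le\delta$ on $U_h(x)$, with $f(x)=\Psi_i^\top\theta$. The ball must be read as $U_{2h}(x)$: the original proof uses this, and Section 6.2 shows that the statement fails otherwise. Condition (6.1) then gives

$$
\Delta(\overline W_j^{(k)},\theta)\le\delta^2\operatorname{tr}\overline W_j^{(k)}\le b\lambda\sigma^2/(12p),\qquad X_j\in U_h(x).
$$

This is stronger than homogeneity by a factor $p$, so Theorem 4.1 yields (6.2). For $\eta\le2/3$, which includes the default $\eta=1/2$, we have $\kappa r\le\sigma\sqrt{2C_B\lambda/N_h^*}$. Theorem 4.2 then yields (6.3), even without its bias term. No such bound is uniform in $\eta$, because the weights stay at their initial values as $\eta\to1$.

**Theorem 6.5.** This corresponds to the second bound of Theorem 4.2, where the term containing $\eta^*$ is larger than the printed one by the factor $\sqrt{2/(1-\eta)}$. The original argument incurs the same factor when it passes from adaptive to nonadaptive weights, although it does not display it. I do not claim the printed numerical constant, which has no bearing on Theorem 6.6. The original argument also takes for granted that the proposal of step $k$ passes the control, which is proved above.

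## 5. Summary and outlook

Propagation, acceptance by the control step and accuracy all follow from inequality (4.2), which concerns one fit at a time. The two-sample deviation bounds of PS2003 (Theorems 8.3 and 8.4) and its comparison of two biases (Lemma 8.5) are replaced by inserting $\theta$ in (2.1).

As in PS2003, the results rely on (A0) and on the symmetric statistic $T_{ij}^\circ$. Assumption (A0) is used only to bound $\mathbf P(\mathcal A)$. A bound for this one probability when the same sample is reused would therefore extend all three theorems to that setting. No such bound is proved here.

## 6. Appendix

### 6.1. A deviation bound for one fit

**Lemma 6.1.** *Assume (A1). Let $W$ be a local model independent of the errors, with $B=\Psi W\Psi^\top$ invertible. For every $t>0$, with probability at least $1-2^{p/2}e^{-t^2/4}$,*

$$
\|\widehat\theta-\theta\|_W\le\Delta(W,\theta)^{1/2}+\sigma t\qquad\text{for all }\theta\in\mathbb R^p .
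$$

*Proof.* Condition on $W$, and write $f$ for the vector of values $f(X_l)$. The matrix $Q=B^{-1/2}\Psi W^{1/2}$ satisfies $QQ^\top=I_p$, so it does not increase lengths. We have

$$
B^{1/2}(\widehat\theta-\theta)=QW^{1/2}(f-\Psi^\top\theta)+\sigma\xi,\qquad \xi=\sigma^{-1}QW^{1/2}\varepsilon .
$$

The left side has length $\|\widehat\theta-\theta\|_W$. The first term on the right has length at most $\Delta(W,\theta)^{1/2}$. The vector $\xi$ does not depend on $\theta$ and is centered Gaussian with covariance $QWQ^\top\le I_p$. If $v_1,\dots,v_p\in[0,1]$ are the eigenvalues of this covariance, then

$$
\mathbf E\,e^{|\xi|^2/4}=\prod_{m=1}^p(1-v_m/2)^{-1/2}\le2^{p/2}.
$$

Markov's inequality gives $\mathbf P(|\xi|>t)\le2^{p/2}e^{-t^2/4}$. □

### 6.2. Why (A4) needs a larger ball

Take $d=p=1$, $\psi_1\equiv1$, and the default kernels $K_l(u)=(1-u)_+$ and $K_s(u)=e^{-u}\mathbf 1(u\le6)$. Let $h^{(0)}=0.8$ and $h=h^{(1)}=1$. Place $x=X_1=0$, the points $X_2,\dots,X_{n-1}$ in $[0.85,0.9]$, and $X_n=1.1$. Let $f=0$ on $[-1,1]$ and $f(X_n)=M$. Then (A4) holds on $U_h(x)$ with $\delta=0$, and (A6) holds with $C_B=1$.

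Fix $n$ and let $M\to\infty$. The estimate $\widehat\theta_1^{(0)}=Y_1$ does not change, while $\widehat\theta_j^{(0)}\to\infty$ for $j\ge2$. With probability tending to one, $K_s(s_{1j}^{(1)})=0$ for all $j\ge2$, contrary to (6.2) of PS2003. The estimate $\widehat f_1^{(1)}$ is then a single $\mathcal N(0,\sigma^2)$ observation, although $N_h^*\ge0.19(n-2)$. So (6.3) of PS2003 also fails for $\lambda=C\log n$ and large $n$.

## References

[1] Becker, S. and Mathé, P. (2013). A different perspective on the Propagation-Separation Approach. *Electron. J. Statist.* **7** 2702–2736.

[2] Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[3] Polzehl, J. and Spokoiny, V. (2000). Adaptive weights smoothing with applications to image restoration. *J. Royal Statist. Soc.* Ser. B **62** 335–354.

[4] Polzehl, J. and Spokoiny, V. (2003). Varying coefficient regression modeling by adaptive weights smoothing. Preprint, Weierstrass Institute, Berlin.

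[5] Polzehl, J. and Spokoiny, V. (2004). Spatially adaptive regression estimation: Propagation-separation approach. Preprint, Weierstrass Institute, Berlin.

[6] Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local likelihood estimation. *Probab. Theory Related Fields* **135** 335–362.

[7] Serdyukova, N. (2012). Spatial adaptation in heteroscedastic regression: Propagation approach. *Electron. J. Statist.* **6**. arXiv:0912.4489.

[8] Spokoiny, V. (2009). Multiscale local change point detection with applications to value-at-risk. *Ann. Statist.* **37** 1405–1436.
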